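# Deciding convexlikeness of quadratic multiobjective problems is $\Pi_2\mathbb R$-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's outer approximation algorithm extends to nonconvex problems whose objective map is convexlike. We determine the complexity of testing this hypothesis for rational homogeneous quadratic objectives on the Euclidean unit ball, with the number of objectives part of the input. The test is complete for $\Pi_2\mathbb R$, the $\forall\exists$ level of the theory of the reals. So are the tests for convexity of a real or complex joint numerical range, for convexity of the image of a quadratic map, and for surjectivity of a quadratic map. Detecting an inverse polynomial duality gap is still $\Pi_2^p$-hard. Moreover, unless P = NP, no polynomial time algorithm can attain a prescribed nondominated point of every convexlike quadratic problem to inverse polynomial accuracy.

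**Keywords:** Multiobjective optimization, convexlike function, joint numerical range, hidden convexity, theory of the reals.

**MSC(2020):** Primary: 90C29; Secondary: 15A60, 68Q17, 90C20.

## 1. Introduction

Many methods of multiobjective optimization work with the upper image, the set of outcome vectors together with all vectors that they dominate. When this set is convex, it can be approximated by supporting hyperplanes. Benson [4] did this for linear problems, and his algorithm was carried over to convex problems in [10, 15]. Shafiei [20] extended it to nonconvex problems under two main hypotheses: the objective map is convexlike, and a Wolfe duality condition holds. The first hypothesis says exactly that the upper image is convex. It is therefore natural to ask which nonconvex problems satisfy it.

For quadratic maps, this question has a long history. The joint numerical range of two Hermitian forms is convex by the Toeplitz–Hausdorff theorem. Real counterparts are due to Dines [8] and Brickman [6]. For more forms there are sufficient conditions based on definiteness [17] or on eigenvalue multiplicities [2, 12], and there are numerical methods that look for nonconvexity on the boundary [9]. Surveys are given in [13, 16]. Bullo, Cortés, Lewis and Martínez [7] posed the related problem of characterizing surjective quadratic maps and of finding the complexity of that test.

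The closest earlier result is due to Ramana and Goldman [18], who showed that recognizing quadratic maps with convex image is NP-hard. This leaves room for a characterization with one block of quantifiers, such as a condition on all linear combinations of the matrices. Convexity of a quartic polynomial, for instance, is NP-hard [1] but needs only universal quantifiers; see [5]. At the next level, Schaefer and Štefankovič [19], following work on the Hausdorff distance in [14], found complete problems for the class $\Pi_2\mathbb R$. One of them is surjectivity of polynomial maps of degree eight between products of lines and intervals.

We show that convexlikeness is $\Pi_2\mathbb R$-complete for homogeneous quadratic objectives on the unit ball. The same holds for convexity of joint numerical ranges, convexity of quadratic images, and surjectivity of quadratic maps. Throughout, the number of forms is part of the input. Thus, unless the real hierarchy collapses, none of these properties has a polynomial time constructible characterization of the form $\exists$, $\forall$ or $\exists\forall$.

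If quadratic constraints were allowed in the feasible set, hardness would follow quickly from [19]. The difficulty is that here every equation must become an objective. A true sentence must then give convexity at *all* values of these objectives, while a false sentence must leave a hole. We achieve this with a quadratic map into the positive semidefinite cone that always attains the whole boundary of the cone. At certain interior points, a rank condition forces the map to behave like a union of separate maps, and the sentence is encoded in this union.

Section 2 fixes the notation, and Section 3 turns sentences into a covering problem. The rank condition is the subject of Section 4. The completeness theorem is proved in Section 5, and the approximate versions in Section 6. Section 7 contains examples.

## 2. Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $\mathbb H_k$ for the real space of self-adjoint $k\times k$ matrices over $\mathbb F$ and $\mathbb H_k^+$ for its positive semidefinite cone. Put
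$$\mathcal D_k=\{Y\in\mathbb H_k^+:\operatorname{tr}Y=1\}.$$
The Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. Vector inequalities are componentwise. The vector of ones is $e$, the coordinate vectors are $e_j$, and $\Delta_q=\{t\in\mathbb R^q_+:e^Tt=1\}$.

A *quadratic map* on $\mathbb F^n$ is a map into a real vector space whose coordinates have the form $x^*A_ix$ with $A_i\in\mathbb H_n$. Its *joint numerical range* is the image of the unit sphere. In decision problems, the entries of the $A_i$ have rational real and imaginary parts.

For real symmetric $A_1,\dots,A_p$, consider the problem
$$\min\ f(x)=(x^TA_1x,\dots,x^TA_px)\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n:|x|\le1\}.\tag{P}$$
Let $\mathcal Y=f(\mathcal X)$ and $\mathcal P=\mathcal Y+\mathbb R^p_+$. By compactness, $\mathcal P$ is closed and the ideal point exists. A point of $\mathcal Y$ is *nondominated* if no other point of $\mathcal Y$ lies below it.

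The map $f$ is *convexlike* [11] if for all $x',x''\in\mathcal X$ and $\theta\in[0,1]$ there is $x\in\mathcal X$ with
$$f(x)\le\theta f(x')+(1-\theta)f(x'').$$
The same $x$ must serve all components. This property is equivalent to the convexity of $\mathcal P$; see [20, Proposition 5.1].

At a reference point $s\in\mathbb R^p$, the algorithm of [20] solves
$$z^*(s)=\min\{z:\ x\in\mathcal X,\ f(x)\le s+ze\}.\tag{P(s)}$$
By the minimax theorem, the value of the Lagrangian dual is
$$d^*(s)=\max_{\lambda\in\Delta_p}\min_{x\in\mathcal X}\lambda^T(f(x)-s)=\min\{z:s+ze\in\operatorname{conv}\mathcal P\}.$$
Hence $f$ is convexlike if and only if the largest duality gap
$$\gamma(f)=\sup_{s}\,(z^*(s)-d^*(s))$$
is zero.

The class $\Pi_2\mathbb R$ consists of the languages that reduce, by polynomial time many-one reductions, to the truth of sentences
$$\forall x\in\mathbb R^{\nu}\ \exists x'\in\mathbb R^{\nu'}:\ \varphi(x,x'),$$
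where $\varphi$ is a Boolean combination of polynomial inequalities with integer coefficients. The prefixes $\exists\forall$, $\exists$ and $\forall$ define $\Sigma_2\mathbb R$, $\exists\mathbb R$ and $\forall\mathbb R$. The class $\Pi_2\mathbb R$ contains its Boolean counterpart $\Pi_2^p$.

## 3. A covering problem

We start from the following result of Schaefer and Štefankovič [19, Corollary 2.12 of the arXiv version].

**Theorem 3.1.** *It is $\Pi_2\mathbb R$-complete to decide sentences*
$$\forall x\in[0,1]^\nu\ \exists x'\in[0,1]^{\nu'}:\ F(x,x')=0,$$
*where $F$ is an integer polynomial whose degree is bounded by an absolute constant.*

By a *simplex sentence* we mean a sentence
$$\forall t\in\Delta_q\ \exists y\in\mathbb R^d:\quad y_i=t_i\ \ (i\le q),\qquad g_j(y)\le0\ \text{ for all }j,\tag{3.1}$$
where the $g_j$ are finitely many integer polynomials of degree at most two, beginning with
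$$g_1=|y|^2-d,\qquad g_2=1-\sum_{i\le q}y_i,\qquad g_3=-g_2.$$
An equation is written as two inequalities.

Every sentence of Theorem 3.1 can be put in this form in polynomial time. Take $q=\nu+1$, include $x$ and $x'$ among the coordinates of $y$, restrict them to $[0,1]$, and require
$$x_i\le\nu t_i,\qquad(1-x_i)(\nu t_i-x_i)\le0.$$
These conditions force $x_i=\min\{1,\nu t_i\}$, so $x$ runs through the whole cube as $t$ runs through $\Delta_q$. Next, compute the monomials of $F$ with one new variable for each multiplication. All coordinates of $y$ lie in $[0,1]$, so the first three inequalities hold automatically.

**Proposition 3.2.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. From a simplex sentence one can compute in polynomial time a quadratic map $Q=(Q_1,\dots,Q_c)$ over $\mathbb F$ and an integer $R\ge2$ such that*
$$\sum_i|Q_i(w)|\le|w|^2\le R\sum_iQ_i(w)\quad\text{for all }w,\tag{3.2}$$
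*and the following statements hold.*

1. *If the sentence is true, the image of $Q$ contains $\mathbb R^c_+$.*
2. *If it is false, the image of $Q$ omits a vector with positive components.*

*Proof.* Introduce variables $w_0\in\mathbb F$ and $w'=(w_1,\dots,w_d)\in\mathbb F^d$. Obtain $G_j$ from $g_j$ by the substitutions
$$1\mapsto|w_0|^2,\qquad y_i\mapsto\operatorname{Re}(\bar w_0w_i),\qquad y_iy_l\mapsto\operatorname{Re}(\bar w_iw_l).$$
If $\mathbb F=\mathbb C$, append the forms $\pm\operatorname{Im}(\bar w_0w_i)$ to the list of the $G_j$. Put $T_i=\operatorname{Re}(\bar w_0w_i)$ for $i\le q$. With one slack variable $\sigma_j\in\mathbb F$ for each $G_j$, and $w=(w_0,w',\sigma)$, define
$$Q^0(w)=\big(T_1,\dots,T_q,\ (G_j+|\sigma_j|^2)_j\big).$$

Let $B\ge1$ be the sum of the absolute values of all coefficients of the $T_i$ and $G_j$. Then
$$\sum_i|Q_i^0|\le B|w|^2,\qquad \sum_iQ^0_i\ge|\sigma|^2-B(|w_0|^2+|w'|^2).$$
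On the other hand,
$$(G_1+|\sigma_1|^2)+(d+1)\Big(G_2+|\sigma_2|^2+\sum_iT_i\Big)\ge|w_0|^2+|w'|^2.$$
Adding $B+1$ times the last inequality to the preceding one gives $\sum_in_iQ^0_i\ge|w|^2$, with positive integers $n_i$. Thus (3.2) holds for
$$R=B\max_in_i,\qquad Q_i=n_iQ_i^0/R.$$
It suffices to prove statements 1 and 2 for $Q^0$.

Suppose that the sentence is true. Every nonnegative vector has the form $(\tau t,h)$ with $\tau\ge0$, $t\in\Delta_q$ and $h\ge0$. Choose $y$ as in (3.1) and put $(w_0,w')=\sqrt\tau\,(1,y)$. Then $T=\tau t$ and all $G_j\le0$. Taking $\sigma_j=\sqrt{h_j-G_j}$ gives $Q^0(w)=(\tau t,h)$.

Suppose that the sentence fails at $t$. If $Q^0(w)=(t,0)$, then all $G_j\le0$. Hence $|w_0|=1$, and $y=\bar w_0w'$ is real and satisfies (3.1), which is a contradiction. So $(t,0)$ is omitted. The image is closed by (3.2), so a nearby positive vector is omitted too. □

## 4. A rank condition without constraints

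The map $Z\mapsto ZZ^*$ on $k\times(k-1)$ matrices attains exactly the singular matrices in $\mathbb H_k^+$. Such Gram maps are familiar from the study of rank bounds for semidefinite systems; see [2, 3]. We modify this map so that it enforces a rank condition of our choice.

Let $u\mapsto U(u)\in\mathbb F^{m\times r}$ be linear, and let $u\mapsto\Theta(u)\in\mathbb H_m$ be quadratic. Put $k=m+r+1$. For $L\in\mathbb F^{m\times m}$ and $V\in\mathbb F^{(r+1)\times(m+r)}$, let
$$S=[\,L\ \ U(u)\,],\qquad Z=\begin{bmatrix}S\\V\end{bmatrix}\in\mathbb F^{k\times(k-1)}.$$
Define the quadratic map
$$\Psi(L,V,u)=ZZ^*+\begin{bmatrix}\Theta(u)-U(u)U(u)^*&0\\0&0\end{bmatrix}
=\begin{bmatrix}LL^*+\Theta(u)&SV^*\\VS^*&VV^*\end{bmatrix}.\tag{4.1}$$
We call $A\in\mathbb H_m$ *reachable* if there are $u$ and a unit vector $v$ such that
$$U(u)^*v=0,\qquad A-\Theta(u)\succeq0,\qquad(A-\Theta(u))v=0.\tag{4.2}$$
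Positive multiples of reachable matrices are reachable.

**Proposition 4.1.** *Partition $Y\in\mathbb H_k$ as in (4.1).*

1. *Every singular $Y\succeq0$ is in the image of $\Psi$.*
2. *If $Y_{22}\succ0$ and $Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$ is reachable, then $Y$ is in the image of $\Psi$.*
3. *If $Y$ is in the image of $\Psi$, $Y_{12}=0$ and $Y_{22}\succ0$, then $Y_{11}$ is reachable.*

*Proof.* Fix $u$ and write $U=U(u)$. We claim that every singular $M\in\mathbb H_k^+$ with $M_{11}\succeq UU^*$ equals $ZZ^*$ for suitable $L$ and $V$.

Take $L=(M_{11}-UU^*)^{1/2}$, so that $SS^*=M_{11}$. Since $M$ is singular, $M=Z_0Z_0^*$ for some $Z_0\in\mathbb F^{k\times(k-1)}$. The matrix $S_0$ formed by the first $m$ rows of $Z_0$ satisfies $S_0S_0^*=SS^*$. Hence $S=S_0O$ for a unitary matrix $O$ over $\mathbb F$, and $Z=Z_0O$ proves the claim.

Statement 1 is the claim for $u=0$.

For statement 2, let $A$ be the given Schur complement, choose $u$ and $v$ as in (4.2), and put
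$$M=Y-\operatorname{diag}(\Theta(u)-UU^*,0).$$
The Schur complement of $M_{22}$ in $M$ is $A-\Theta(u)+UU^*$. It dominates $UU^*$ and annihilates $v$. Thus $M$ is singular and positive semidefinite, and $M_{11}\succeq UU^*$. The claim gives $Y=\Psi(L,V,u)$.

In statement 3, the matrix $ZZ^*=\operatorname{diag}(SS^*,Y_{22})$ is singular. So $S^*v=0$ for some unit vector $v$, that is, $L^*v=0$ and $U^*v=0$. Since $Y_{11}-\Theta(u)=LL^*$, condition (4.2) holds. □

## 5. The completeness theorem

### 5.1. Constructing the quadratic map

Let $Q$ and $R$ be as in Proposition 3.2. Put $m=c+1$, and number the coordinates of $\mathbb F^m$ from $0$ to $c$. Let $\mathcal B$ be the basis of the traceless matrices in $\mathbb H_m$ consisting of

- $e_je_l^T+e_le_j^T$ for $j<l$;
- $e_je_j^T-e_0e_0^T$ for $j\ge1$;
- $\mathrm i(e_je_l^T-e_le_j^T)$ for $j<l$, if $\mathbb F=\mathbb C$.

It has fewer than $m^2$ elements, each of operator norm one. For $1\le j\le c$, put
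$$H_j=e_0e_j^T+e_je_0^T,\qquad\alpha_j(A)=\operatorname{Re}A_{0j}.$$
Thus $\alpha_j(A)$ is the coefficient of $H_j$ when $A$ is expanded in the basis $\mathcal B\cup\{I\}$.

With $\mathcal B^\pm=\mathcal B\cup(-\mathcal B)\cup\{0\}$, define
$$\mathcal B_0=\mathcal B^\pm\setminus\{\pm H_1,\dots,\pm H_c\},\qquad\mathcal B_j=\mathcal B^\pm\setminus\{H_j\}\quad(1\le j\le c).$$
For $0\le j\le c$, let $u_j$ be a block of variables $u_{j,H}\in\mathbb F$, indexed by $H\in\mathcal B_j$. The block $u_0$ also contains the argument $w$ of $Q$. Put
$$E_0=\sum_{H\in\mathcal B_0}|u_{0,H}|^2H+\sum_{i=1}^cQ_i(w)H_i,\qquad E_j=\sum_{H\in\mathcal B_j}|u_{j,H}|^2H\quad(j\ge1).$$
These matrices are traceless, and $\|E_j\|\le|u_j|^2$ by (3.2). Moreover,
$$\alpha_i(E_0)=Q_i(w),\qquad\alpha_i(E_i)\le0\qquad(1\le i\le c).\tag{5.1}$$

Let $\kappa=Rm$ and $K=\kappa(\kappa m+2)$. Then
$$K\ge2Rm^3,\qquad Km+1=(\kappa m+1)^2.$$
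With one more variable $N\in\mathbb F^{m\times m}$, put $u=(N,u_0,\dots,u_c)$ and
$$\Theta(u)=K|N|^2I+NN^*+\sum_{j=0}^c\big(m|u_j|^2I+E_j\big).$$
Let $U(u)$ be the matrix obtained by placing $N$ and all the matrices $e_iu_j^T$ with $i\ne j$ side by side. Then
$$U(u)U(u)^*=NN^*+\sum_{j=0}^c|u_j|^2(I-e_je_j^T).\tag{5.2}$$
If $U(u)^*v=0$ and $u_j\ne0$, then $v$ is a multiple of $e_j$. So (4.2) allows at most one block $u_j$ to be nonzero. This is how a union is obtained.

Let $\Psi$ be the map (4.1) for these data. Since $m\ge2$, we have $\Theta\succeq UU^*$, so $\Psi$ takes its values in $\mathbb H_k^+$. Furthermore,
$$\operatorname{tr}\Psi=|L|^2+|V|^2+(\kappa m+1)^2|N|^2+m^2\sum_j|u_j|^2.\tag{5.3}$$
The whole construction takes polynomial time.

### 5.2. Filling the cone

**Proposition 5.1.** *If the image of $Q$ contains $\mathbb R_+^c$, then the image of $\Psi$ is $\mathbb H_k^+$.*

*Proof.* By Proposition 4.1, it suffices to show that every $A\succ0$ in $\mathbb H_m$ is reachable. We may assume $\operatorname{tr}A=m^2$. Let $\lambda\in(0,m]$ be the least eigenvalue of $A$, and put $P=A-\lambda I$.

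*Case 1: $\operatorname{tr}P\ge\lambda/K$.* Take all $u_j=0$ and $N=\theta P^{1/2}$, where $\theta^2=\lambda/(K\operatorname{tr}P)\le1$. Then $A-\Theta(u)=(1-\theta^2)P$. Any unit vector $v\in\ker P$ satisfies (4.2).

*Case 2: $\operatorname{tr}P<\lambda/K$.* Write $A=mI+\sum_{H\in\mathcal B}\beta_HH$. Each coefficient satisfies
$$|\beta_H|\le\|A-mI\|\le\|P\|<m/K.$$
Therefore
$$\sum_H|\beta_H|\le\frac{m^3}K\le\frac1{2R}.\tag{5.4}$$

Suppose first that $\alpha_j(A)\le0$ for some $j\ge1$. We use only the block $u_j$. For each $\beta_H\ne0$, give the variable indexed by $\operatorname{sign}(\beta_H)H\in\mathcal B_j$ the value $|\beta_H|^{1/2}$. Use the variable indexed by the zero matrix to make $|u_j|=1$, and set all other variables to zero. Then $\Theta(u)=A$, and (4.2) holds with $v=e_j$.

Otherwise all $\alpha_i(A)$ are positive, and there is $w$ with $Q_i(w)=\alpha_i(A)$ for all $i$. We use only the block $u_0$, representing the remaining coefficients as before. By (3.2) and (5.4), the variables chosen so far have squared norm at most $R\sum_H|\beta_H|\le1$. So we can again arrange that $|u_0|=1$. Then $\Theta(u)=A$, and (4.2) holds with $v=e_0$. □

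### 5.3. Constructing a hole

For $a\in\mathbb R^c$, put
$$A_a=mI+\sum_{i=1}^ca_iH_i,\qquad Y_a=\operatorname{diag}(A_a,I)\in\mathbb H_k.$$
The next proposition shows that attaining $Y_a$, for small positive $a$, requires solving $Q(w)=a$. It includes an error term for use in Section 6.

**Proposition 5.2.** *Let $a>0$ satisfy $|a|_1\le1/(8K)$, and let $\eta\ge0$ satisfy $48mK\eta<\min_ia_i$. If*
$$\|\Psi(L,V,u)-Y_a\|\le\eta,$$
*then the block $w$ of $u$ satisfies $|Q(w)-a|_\infty\le48mK\eta$.*

*Proof.* Write $Y=\Psi(L,V,u)$. The assumptions imply $6m\eta\le1/(8K)$.

*Step 1: an approximate kernel vector.* Since $Z$ has more rows than columns, there is $(v,v')\ne0$ with $S^*v+V^*v'=0$. Multiplying by $V$ gives $Y_{21}v+Y_{22}v'=0$. Here $\|Y_{21}\|\le\eta$ and $Y_{22}\succeq(1-\eta)I$. So $v\ne0$, and we normalize $|v|=1$. Then
$$|S^*v|^2=|V^*v'|^2=v^*Y_{12}Y_{22}^{-1}Y_{21}v\le4\eta^2.$$
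By (5.2), this reads
$$|L^*v|^2+|N^*v|^2+\sum_j|u_j|^2(1-|v_j|^2)\le4\eta^2.\tag{5.5}$$

Put $\mu=\sum_j|u_j|^2$, $E=\sum_jE_j$ and $\tau=m\mu+K|N|^2$. Then $\|E\|\le\mu\le\tau$ and
$$Y_{11}=LL^*+NN^*+\tau I+E.$$
Hence $LL^*+NN^*\preceq Y_{11}\preceq2mI$, and in particular $\|L\|,\|N\|\le m$. The matrix
$$D=A_a-\tau I-E=(A_a-Y_{11})+LL^*+NN^*$$
therefore satisfies
$$\|D\|\le3m,\qquad|Dv|\le5m\eta.\tag{5.6}$$

*Step 2: $\mu>1/(8K)$.* Suppose not. Estimating $v^*Dv$ by (5.6) gives
$$m-\tau+\eta\le|a|_1+\mu+6m\eta\le\frac3{8K}.\tag{5.7}$$
Since $E$ is traceless,
$$|N|^2+m\tau\le\operatorname{tr}Y_{11}\le m^2+m\eta.$$
Together with (5.7), this yields $|N|^2\le3m/(8K)$. Thus
$$\tau=m\mu+K|N|^2\le m/8+3m/8=m/2.$$
But (5.7) also gives $\tau\ge m-3/8$, a contradiction.

*Step 3: only the block $u_0$ can be large.* Choose $j$ with $|v_j|$ maximal, and multiply $v$ by a scalar of modulus one so that $v_j>0$. For $i\ne j$ we have $|v_i|^2\le1/2$. So (5.5) and Step 2 give
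$$\|E-E_j\|\le\sum_{i\ne j}|u_i|^2\le8\eta^2,\qquad|u_j|^2\ge\frac1{8K}-8\eta^2\ge\frac1{16K}.$$
Using (5.5) once more,
$$|v-e_j|^2=2(1-v_j)\le2(1-v_j^2)\le128K\eta^2.$$
By (5.6), $|De_j|\le5m\eta+36m\sqrt K\,\eta$. Consequently
$$|(A_a-\tau I-E_j)e_j|\le41mK\eta+8\eta^2\le48mK\eta.\tag{5.8}$$

If $j\ge1$, the coordinate $0$ of the vector in (5.8) has real part $a_j-\alpha_j(E_j)\ge a_j$, by (5.1). This contradicts $48mK\eta<a_j$. Hence $j=0$. For $i\ge1$, the coordinate $i$ of that vector then has real part $a_i-Q_i(w)$, and (5.8) proves the assertion. □

### 5.4. The main result

**Theorem 5.3.** *For rational data, with the numbers of variables and forms part of the input, each of the following problems is $\Pi_2\mathbb R$-complete. In (b)–(d), this holds both for $\mathbb F=\mathbb R$ and for $\mathbb F=\mathbb C$.*

(a) *Is the objective map of* (P) *convexlike? Equivalently, does* (P(s)) *have zero duality gap for every $s$?*

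(b) *Is the joint numerical range of a quadratic map on $\mathbb F^n$ convex?*

(c) *Is the image of a quadratic map on $\mathbb F^n$ convex?*

(d) *Is a quadratic map $\mathbb F^n\to\mathbb R^p$ surjective?*

*Problem* (b) *remains hard for ranges that lie in $\mathcal D_k$ and contain its whole relative boundary.*

*Proof.* Each property is defined by a $\forall\exists$ sentence of polynomial size, so all four problems belong to $\Pi_2\mathbb R$. For hardness, take a simplex sentence and construct $Q$ and $\Psi$.

(b) and (c). In the variables
$$x=\big(L,\ V,\ (\kappa m+1)N,\ mu_0,\dots,mu_c\big),$$
the map $\Psi$ has rational coefficients, and (5.3) becomes $\operatorname{tr}\Psi(x)=|x|^2$. Its joint numerical range $W$ is therefore the intersection of its image with $\mathcal D_k$. By Proposition 4.1, $W$ contains the relative boundary of $\mathcal D_k$. In particular, $\operatorname{conv}W=\mathcal D_k$.

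If the sentence is true, Proposition 5.1 shows that the image is $\mathbb H_k^+$ and that $W=\mathcal D_k$.

If it is false, the image of $Q$ omits some $a>0$. That image is a cone, so we may assume $|a|_1\le1/(8K)$. By Proposition 5.2 with $\eta=0$, the positive definite matrix $Y_a$ is not attained. Hence neither $W$ nor the image of $\Psi$ is convex.

(a). Take $\mathbb F=\mathbb R$. Let $J(Y)$ be the vector that lists the entries of $Y$ on and above the diagonal, followed by their negatives. Put $f=J\circ\Psi$. Then $\mathcal Y$ lies in the hyperplane $e^\perp$, so $\mathcal P\cap e^\perp=\mathcal Y$. It follows that $\mathcal P$ is convex if and only if $\mathcal Y$ is convex. Since $J$ is linear and injective, this is equivalent to the convexity of
$$\Psi(\mathcal X)=\{\theta Y:\ 0\le\theta\le1,\ Y\in W\},$$
and hence to that of $W$.

(d). We change the construction as follows. Remove $N$, add $I$ and $-I$ to every $\mathcal B_j$, and take $\Theta=\sum_jE_j$. Let $\Psi'$ be the resulting map (4.1). With a new scalar variable $\xi$, consider
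$$\Psi''=\Psi'-|\xi|^2\operatorname{diag}(0,I).$$

Suppose that the sentence is true, and let $A\in\mathbb H_m$ be arbitrary. If $\alpha_j(A)\le0$ for some $j\ge1$, then $A$ is a value of $E_j$. Otherwise $A$ is a value of $E_0$. Using only the corresponding block, we see that $A$ is reachable. For any $Y\in\mathbb H_k$, choose $\xi$ with $Y_{22}+|\xi|^2I\succ0$. By Proposition 4.1(2), $Y+|\xi|^2\operatorname{diag}(0,I)$ is a value of $\Psi'$. So $\Psi''$ is surjective.

Suppose that $Q$ omits $a>0$, and put $A=\sum_ia_iH_i$. If $\Psi''$ attained $\operatorname{diag}(A,I)$, then $A$ would be reachable by Proposition 4.1(3). In (4.2) we must have $u\ne0$, because a nonzero traceless matrix is not positive semidefinite. So exactly one block $u_j$ is nonzero, and $(A-E_j)e_j=0$. By (5.1), this gives $a_j\le0$ if $j\ge1$, and $a=Q(w)$ if $j=0$. Both are impossible, so $\Psi''$ is not surjective. □

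**Corollary 5.4.** *If one of the problems in Theorem 5.3 belongs to $\Sigma_2\mathbb R$, and in particular if it belongs to $\exists\mathbb R$ or $\forall\mathbb R$, then $\Sigma_2\mathbb R=\Pi_2\mathbb R$.*

*Proof.* Completeness gives $\Pi_2\mathbb R\subseteq\Sigma_2\mathbb R$. Taking complements gives the reverse inclusion. □

Unless this collapse occurs, convexlikeness cannot be characterized by the feasibility, or the infeasibility, of a polynomial time constructible system of polynomial inequalities. This includes semidefinite programs and rank conditions on matrix pencils.

The corollary also separates the two hypotheses of [20]. For (P(s)), the Wolfe duality hypothesis (w2) says that, for every $\lambda\in\Delta_p$, each stationary point of $\lambda^Tf$ on $\mathcal X$ is a global minimizer. This is a universal sentence of polynomial size. So testing (w2) lies in $\forall\mathbb R$, while testing convexlikeness is complete for the next level.

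## 6. Approximate convexlikeness and approximate solutions

Benson's algorithm works with a positive tolerance. We now show that hardness persists at inverse polynomial tolerances.

**Theorem 6.1.** *There is a constant $C$ such that the following statements hold for problems* (P) *with rational data, $n$ variables, any number of objectives, and $|f_i|\le1$ on $\mathcal X$.*

1. *It is $\Pi_2^p$-hard to distinguish $\gamma(f)=0$ from $\gamma(f)>n^{-C}$.*
2. *Unless* P = NP, *no polynomial time algorithm finds, for every convexlike $f$ and every rational nondominated point $s$, a point $x\in\mathcal X$ with $f(x)\le s+n^{-C}e$.*

*Proof.* It is $\Pi_2^p$-complete to decide whether every assignment of $b_1,\dots,b_\nu\in\{\pm1\}$ extends to a satisfying assignment of a given 3-CNF formula in $b_1,\dots,b_{\nu'}$, where $1\le\nu\le\nu'$ [21, 22]. We write literals as $\pm b_i$, with $1$ meaning true.

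Form the simplex sentence with $t=(t^+,t^-)\in\Delta_{2\nu}$ and $y=(t^+,t^-,b)$. Besides $g_1,g_2,g_3\le0$, its conditions are
$$b_i^2=1\ \ (i\le\nu'),\qquad b_i(t_i^+-t_i^-)\ge0\ \ (i\le\nu),\qquad \ell_1+\ell_2+\ell_3\ge-1,$$
the last one for each clause $\ell_1\vee\ell_2\vee\ell_3$. Let $f=J\circ\Psi$ be the map from Theorem 5.3(a). On $\mathcal X$ we have $\Psi\succeq0$ and $\operatorname{tr}\Psi\le1$, so $|f_i|\le1$. If the Boolean sentence is true, then so is the simplex sentence, and $\gamma(f)=0$.

Fix $b^*\in\{\pm1\}^\nu$. Put
$$t_i^{*\pm}=\frac{1\pm b_i^*}{2\nu},\qquad o=(t^*,0)\in\mathbb R^c,\qquad\delta=\frac1{100\nu}.$$

*Claim. If $|Q^0(w)-o|_\infty\le\delta$, then $w_0\ne0$, and the signs of the $b$-coordinates of $y=w'/w_0$ form a satisfying assignment that extends $b^*$.*

Indeed, all $G_j\le\delta$. From $G_2$ and $G_3$ we get
$$|w_0^2-1|\le(2\nu+1)\delta\le0.03.$$
Thus $g_j(y)=G_j/w_0^2\le2\delta$ for all $j$, and so $|b_i|\ge0.9$. For $i\le\nu$, the coordinates of $y$ satisfy
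$$b_i^*(t_i^+-t_i^-)\ge\frac{1/\nu-2\delta}{1.03}\ge\frac{0.9}\nu,\qquad b_i(t_i^+-t_i^-)\ge-\frac{0.02}\nu.$$
Hence $b_i$ has the sign $b_i^*$. Three negative literals in one clause would have sum at most $-2.7$, which is less than $-1-2\delta$. This proves the claim.

With the weights $n_i$ from Proposition 3.2, put
$$\theta=\frac1{16cK},\qquad a_i=\frac{\theta n_i}R\Big(o_i+\frac\delta2\Big),\qquad\eta=\frac{\theta\delta}{100mKR}.$$
Then $|a|_1\le1/(8K)$ and
$$48mK\eta<\frac{\theta\delta}{2R}\le\min_ia_i.$$
Let $\rho=\operatorname{tr}Y_a=m^2+r+1$ and $s=J(Y_a/\rho)$. Since $Y_a/\rho\in\mathcal D_k$, we have $s\in\operatorname{conv}\mathcal Y$, and so $d^*(s)\le0$.

The numbers $k$, $\rho$ and $1/\eta$ are bounded by a fixed polynomial in the number of Boolean variables and clauses, and that number is at most $n$. Hence $n^{-C}\le\eta/(\rho k)$ for an absolute constant $C$.

Suppose that $x\in\mathcal X$ satisfies
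$$f(x)\le s+n^{-C}e.\tag{6.1}$$
By the definition of $J$, all entries of $\Psi(x)-Y_a/\rho$ have absolute value at most $n^{-C}$. Therefore $\|\Psi(\sqrt\rho\,x)-Y_a\|\le\eta$. Let $w$ be the block determined by $\sqrt\rho\,x$. Proposition 5.2 gives $|Q(w)-a|_\infty\le\theta\delta/(2R)$, and so
$$|Q^0(w/\sqrt\theta)-o|_\infty\le\delta.$$
By the claim, a satisfying extension of $b^*$ can be read from the signs of the coordinates of $x$.

If the Boolean sentence is false, choose $b^*$ with no satisfying extension. Then (6.1) has no solution, and $\gamma(f)\ge z^*(s)>n^{-C}$. This proves statement 1.

For statement 2, take any 3-CNF formula and add one universal variable that does not occur in it. If the formula is satisfiable, then $f$ is convexlike and $s\in\mathcal Y$. The point $s$ is nondominated because $\mathcal Y\subseteq e^\perp$. Run the supposed algorithm for its polynomial time bound, read an assignment from its output, and check that assignment. This decides 3-SAT. □

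For the convexlike instances in this proof, the nondominated set is known in advance: it is
$$J\big(\{Y\succeq0:\operatorname{tr}Y\le1\}\big).$$
Every weighted sum problem is an eigenvalue problem, and every problem (P(s)) has zero duality gap. The hard step is to find a feasible point for a chosen outcome.

## 7. Examples

The first example is a small instance of Section 4. It shows that a quadratic image can have interior points, contain the whole boundary of its convex hull, and still have a hole.

**Example 7.1.** Let $\mathbb F=\mathbb R$, $m=r=1$, $U(u)=u$ and $\Theta(u)=2u^2$. Then
$$\Psi(Z)=ZZ^T+Z_{12}^2\operatorname{diag}(1,0,0),\qquad Z\in\mathbb R^{3\times2}.$$
Every singular matrix in $\mathbb H_3^+$ is attained. For $Y\succ0$, singularity of $ZZ^T$ forces $Z_{12}^2=1/(Y^{-1})_{11}$. The first row of $Z$ requires $Y_{11}\ge2Z_{12}^2$, and the claim in the proof of Proposition 4.1 shows that this condition is sufficient. So a positive definite $Y$ is attained exactly when
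$$Y_{11}\,(Y^{-1})_{11}\ge2.$$
In particular, the identity matrix is omitted.

The second example shows that the Wolfe duality hypothesis is not necessary for convexlikeness.

**Example 7.2.** Let $f(x)=(x_1^2-x_2^2,\ x_2^2-x_1^2)$ on the unit disc. The set $\mathcal Y$ is a segment, so $f$ is convexlike. The origin is a stationary point of $f_1$ but does not minimize it, so (w2) fails.

The last example shows that a hole can be doubly exponentially thin in the size of the data.

**Example 7.3.** Consider the false simplex sentence with $q=1$, $y=(t,b_0,\dots,b_\nu)$ and the conditions
$$2b_0=1,\qquad b_{i+1}=b_i^2\ \ (0\le i<\nu),\qquad b_\nu\le0.$$
The resulting map $\Psi$ has size polynomial in $\nu$, and its joint numerical range $W$ is not convex.

The point $b_i=2^{-2^i}$ violates only the last condition, and only by $2^{-2^\nu}$. By the proof of Proposition 3.2, every $a\ge0$ becomes a value of $Q$ after one fixed coordinate $a_j$ is increased by at most $Ra_12^{-2^\nu}$. For large $\nu$ we have $R\le2^{2^\nu}$, and the factor $2$ in (5.4) absorbs this increase.

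The proof of Proposition 5.1 now shows that, for every $A\succ0$, the matrix $A+\varepsilon H_j$ is reachable for some $0\le\varepsilon\le2^{-2^\nu}\operatorname{tr}A$. Apply this to the Schur complement of a positive definite $Y\in\mathcal D_k$. By Proposition 4.1(2),
$$Y+\varepsilon\operatorname{diag}(H_j,0)\in W\qquad\text{for some }0\le\varepsilon\le2^{-2^\nu}.$$
Thus, for large $\nu$, the Hausdorff distance in operator norm between $W$ and its convex hull is positive and at most $2^{-2^\nu}$.
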